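\documentclass{amsart}
\usepackage{amssymb,amsmath,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\E}{\operatorname{\mathsf{E}}}
\newcommand{\Var}{\operatorname{\mathsf{Var}}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\tD}{\tilde D}
\newcommand{\vp}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\ind}[1]{\mathbf{1}\{#1\}}
\newcommand{\nn}[1]{|\!|\!|#1|\!|\!|}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\begin{document}

\title[Variance bounds for matrix means]{Variance bounds of exact order on the
difference between the arithmetic and geometric means of matrices}
\author{Claude}
\date{Autonomous unpublished manuscript}

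\begin{abstract}
Let $X$ be a random positive definite $d\times d$ matrix with at most $n$
values, $n\ge2$. Let $D_X$ be the difference between its arithmetic and geometric
(Karcher) means, and let $V_X:=\E X-(\E\sqrt X\,)^2$. For $d=1$, the exact lower
bound on $D_X$ due to Pinelis lies between $V_X$ and $2V_X$. We determine how far
such a bound extends to matrices. Up to universal factors, the best constant in
the operator-norm inequality $\|V_X\|\le C\|D_X\|$ is $\sqrt m/\ln(em)$, where
$m:=\min(n,d)$. If the values of $X$ are within a fixed factor $h>1$ of one
another, its order is $(\ln\ln3m)^2$. For any normalized unitarily invariant norm
and unrestricted $n$, the order is $\sqrt\kappa/\ln(e\kappa)$, where $\kappa$ is
$d$ divided by the norm of the identity matrix. With the log-Euclidean mean in
place of the Karcher mean, this last constant equals $\kappa$ exactly.
\end{abstract}

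\maketitle

\section{Summary and discussion}

Let $\X_{d,n}$ be the set of all random positive definite complex $d\times d$
matrices with at most $n$ values, and let $\X_d:=\bigcup_n\X_{d,n}$. The geometric
(Karcher) mean $G_X$ of $X\in\X_d$ is the unique positive definite solution $G$ of
\begin{equation}\label{eq:karcher}
\E\ln\big(G^{-1/2}XG^{-1/2}\big)=0;
\end{equation}
see e.g.\ \cite{BJL}. Put
\begin{alignat*}{2}
D_X&:=\E X-G_X,&\qquad V_X&:=\E\big(\sqrt X-\E\sqrt X\,\big)^2,\\
E_X&:=\E\big(\sqrt X-\sqrt{\lambda_X}\,I\big)^2,&
F_X&:=\E\big(\sqrt{\Lambda_X}\,I-\sqrt X\,\big)^2,
\end{alignat*}
where $\lambda_X$ and $\Lambda_X$ are the least and the greatest of the eigenvalues
of the values of $X$.

For $d=1$ one has $G_X=\exp\E\ln X$, and Pinelis \cite{pinelis} proved that
\begin{equation}\label{eq:scalar}
(2V_X)\wedge\frac{F_XV_X}{F_X-V_X}\le D_X\le(2V_X)\vee E_X
\end{equation}
for nonconstant $X$. The lower bound here lies between $V_X$ and $2V_X$, and the
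upper one between $E_X$ and $2E_X$. Both are exact, so for numbers they cannot be
improved in their own terms. We ask instead how far they extend to matrices. The
upper bound extends at the cost of a universal factor. The lower bound does not.
What remains of it in the operator norm is
\begin{equation}\label{eq:main}
\|D_X\|\gtrsim\frac{\ln(em)}{\sqrt m}\,\|V_X\|\quad\text{for }X\in\X_{d,n},
\qquad\text{where }m:=n\wedge d,
\end{equation}
and an explicit example shows that the order of this factor is the best possible.

Here and below, $\wedge$ and $\vee$ denote the minimum and maximum. We write
$a\lesssim b$, or $b\gtrsim a$, if $a\le Cb$ for a universal constant $C$, and
$a\asymp b$ if $a\lesssim b\lesssim a$. Inequalities between Hermitian matrices
refer to the Loewner order. The operator norm and the Euclidean norm are both
denoted by $\|\cdot\|$, and the Schatten norms by $\|\cdot\|_p$. A unitarily
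invariant norm $\nn\cdot$ on $d\times d$ matrices is called normalized if it
equals $1$ on orthoprojectors of rank one. For such a norm let
\[
\kappa:=d/\nn I\in[1,d].
\]
The triangle inequality, and averaging over permutations of the eigenvalues, give
\begin{equation}\label{eq:kappa}
\nn A\le\tr A\quad\text{if }A\ge0,\qquad
|\tr A|\le\kappa\,\nn A\quad\text{if }A=A^*.
\end{equation}

Two propositions put the main result in context. The first, which is elementary,
deals with the upper bound.

\begin{proposition}\label{prop:upper}
For every $X\in\X_d$ one has $0\le D_X\le4E_X$.
\end{proposition}

The second concerns the literal transcription of the scalar difference,
\[
\tD_X:=\E X-\exp\E\ln X,
\]
in which the log-Euclidean mean replaces $G_X$. It is known that
\begin{equation}\label{eq:trace}
\tr V_X\le\tr\tD_X\le\tr D_X.
\end{equation}
These inequalities follow, respectively, from results of Bhatia and Grover
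\cite{BG} and of Hiai and Petz \cite{HP}; see \cite[(54) and Theorem~1]{BJL}. The
first of them turns out to be the only closed relation between $V_X$ and $\tD_X$.

\begin{proposition}\label{prop:LE}
The closure of the set $\{(V_X,\tD_X)\colon X\in\X_d\}$ is
\[
\{(V,D)\colon V\ge0,\ D=D^*,\ \tr V\le\tr D\}.
\]
Hence, for every normalized unitarily invariant norm, the least $C$ such that
$\nn{V_X}\le C\,\nn{\tD_X}$ on $\X_d$ is $\kappa$. Both statements remain true with
$\X_{d,3}$ in place of $\X_d$.
\end{proposition}

The Karcher mean retains more of the scalar inequality. For $r\ge1$ let
\[
\omega(r):=\frac{\sqrt r}{\ln(er)}.
\]

\begin{theorem}\label{th}
Let $d\ge1$, $n\ge2$, and $m:=n\wedge d$.
\begin{enumerate}[\upshape(I)]
\item The least $C$ such that $\|V_X\|\le C\|D_X\|$ for all $X\in\X_{d,n}$ satisfies
\[
C\asymp\omega(m).
\]
\item For every normalized unitarily invariant norm, the least $C$ such that
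$\nn{V_X}\le C\,\nn{D_X}$ for all $X\in\X_d$ satisfies
\[
C\asymp\omega(\kappa).
\]
\item Let $h>1$, and consider only those $X\in\X_{d,n}$ for which $x\le hx'$ for any
two values $x,x'$ of $X$. The least $C$ such that $\|V_X\|\le C\|D_X\|$ for all
these $X$ satisfies
\[
(\ln\ln3m)^2\lesssim C\lesssim h\,(\ln\ln3m)^2.
\]
\end{enumerate}
The lower bounds on $C$ hold even if $X$ is required to be real, with probabilities
that are multiples of $1/n$; in part~{\upshape(II)} one may take $n=4d$.
\end{theorem}

The universal factors in Theorem~\ref{th} have not been optimized.

\begin{remark}\label{rem:rank}
The proof of part~(II) gives a bound in which the dimension does not appear:
$\nn{V_X}\lesssim\omega(r)\,\nn{D_X}$ for every $r\ge1$ such that
$\tr D_X\le r\,\nn{D_X}$.
\end{remark}

\begin{remark}
Passing to another of the usual geometric means does not produce a universal
constant. The example for part~(III) is an $n$-tuple $(Bz_1B,\dots,Bz_nB)$ in which
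the $z_i$ are permuted by inversion. Any mean of $n$ positive definite matrices
that is symmetric in its arguments and commutes with congruences and with inversion
equals $B^2$ on this tuple. So the lower bound on $C$ in part~(III) holds for every
such mean, including that of Ando, Li and Mathias \cite{ALM}.
\end{remark}

For numbers, the inequality $V_X\le D_X$ is due to Aldaz \cite{aldaz09}, who later
found sharp two-sided bounds in terms of $V_X$ and the smallest weight
\cite{aldaz12}. For matrices, the closest earlier result known to us is
\eqref{eq:trace}, which corresponds to $\kappa=1$. The traces of the differences of
the means are studied in \cite{BGJ} as versions of the Hellinger distance. The
means themselves, rather than the norms of their differences, are compared in many
orderings in \cite{BG,BJL,hiai}. Norm refinements of the Young inequality, such as
those in \cite{AK}, concern two matrices and use products of their powers in place
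of a geometric mean. We know of no earlier bound on the constant in part~(II) better
than $C\le\kappa$, which follows from \eqref{eq:kappa} and \eqref{eq:trace}, and of
no earlier example showing that this constant is unbounded.

The case of equal weights may be stated without random matrices.

\begin{corollary}
For a nonconstant tuple $x=(x_1,\dots,x_n)$ of positive definite $d\times d$
matrices with Karcher mean $x^{\mathsf g}$, and for $p\in[1,\infty]$, let
\[
R_p(x):=\frac{\big\|\frac1n\sum_ix_i-\big(\frac1n\sum_i\sqrt{x_i}\,\big)^2\big\|_p}
{\big\|\frac1n\sum_ix_i-x^{\mathsf g}\big\|_p}.
\]
Then $\sup_xR_\infty(x)\asymp\omega(n\wedge d)$ for each $n\ge2$, and
$\sup_{n,x}R_p(x)\asymp\omega(d^{1-1/p})$. In particular, the latter supremum is
bounded in $d$ only for $p=1$.
\end{corollary}

The proofs are in Section~\ref{proofs}, and they use several known devices.
Triangular truncation plays the same role as in the Lipschitz estimates for the
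matrix absolute value by Davies \cite{davies} and Kosaki \cite{kosaki}.
Lemma~\ref{lem:small} is akin to the H\"older estimates in \cite{AP,ricard}, with a
logarithmic gain that comes from \eqref{eq:karcher}. Lemma~\ref{lem:middle} uses
the Fourier method of \cite{HK}, and Lemma~\ref{lem:large} the classical
Rademacher--Menshov argument. Standard facts on singular values and unitarily
invariant norms can be found in \cite{bhatia}.

\section{Proofs}\label{proofs}

We shall use the known inequalities \cite[(11)]{BJL}
\begin{equation}\label{eq:HGA}
(\E X^{-1})^{-1}\le G_X\le\E X.
\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:upper}]
Let $\lambda:=\lambda_X$. By \eqref{eq:HGA}, $D_X\ge0$ and
$G_X\ge2\lambda I-\lambda^2\E X^{-1}$. So $D_X\le\E(X-2\lambda I+\lambda^2X^{-1})$.
It remains to note that $(x-\lambda)^2/x\le4(\sqrt x-\sqrt\lambda\,)^2$ for real
$x\ge\lambda$.
\end{proof}

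\begin{proof}[Proof of Proposition~\ref{prop:LE}]
One inclusion follows from \eqref{eq:trace}. For the other, it is enough to
approximate a pair $(V,D)$ such that $V$ is positive definite and $W:=D-V$ has
positive trace. Diagonalizing $W$ and then conjugating by the discrete Fourier
matrix, we may assume that all diagonal entries of $W$ equal $(\tr W)/d>0$.

Let $\Gamma:=\diag(2s,4s,\dots,2ds)$, where $s>0$. The derivative of $\exp$ at
$\Gamma$ maps a matrix $A$ to the matrix with entries
\[
\frac{\sinh((i-j)s)}{(i-j)s}\,\big(e^{\Gamma/2}Ae^{\Gamma/2}\big)_{ij},
\]
the fraction being $1$ for $i=j$. Let $A$ be the Hermitian matrix that is mapped to
$W$. As $s\to\infty$, the matrix $e^{\Gamma/2}Ae^{\Gamma/2}$ tends to the diagonal
part of $W$. So we can fix $s$ such that $A\ge0$.

Let $X$ take the values
\[
p^{-2}V,\qquad p^{-1}\exp(\Gamma-A/p),\qquad p^{-1}e^\Gamma
\]
with probabilities $p^2$, $p^2$, $1-2p^2$, and let $p\downarrow0$. Since $A\ge0$,
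the matrix $\exp(\Gamma-A/p)$ stays bounded. Hence
\[
\E X=V+p^{-1}e^\Gamma+O(p),\qquad \E\ln(pX)=\Gamma-pA+o(p).
\]
So $\exp\E\ln X=p^{-1}e^\Gamma-W+o(1)$, and $\tD_X\to V+W=D$. The corresponding
values of $\sqrt X-p^{-1/2}e^{\Gamma/2}$ are $p^{-1}\sqrt V+O(p^{-1/2})$,
$O(p^{-1/2})$, and $0$. The mean of this random matrix tends to $0$, and the mean
of its square tends to $V$. Thus $V_X\to V$.

Finally, $C\le\kappa$ by \eqref{eq:kappa} and \eqref{eq:trace}. Approximating the
pair in which $V$ is an orthoprojector of rank one and $D=I/d$, we get $C\ge\kappa$.
\end{proof}

The upper bounds on $C$ in Theorem~\ref{th} rest on four lemmas, which share the
following notation. Fix $X\in\X_{d,n}$, write $D:=D_X$ and $V:=V_X$, and let
\begin{gather*}
B:=\sqrt{G_X},\qquad Y:=\sqrt X,\qquad Z:=B^{-1}XB^{-1},\\
\varphi(z):=z-1-\ln z,\qquad \Delta:=B\varphi(Z)B.
\end{gather*}
Note that $B$ is not random. We have $\Delta\ge0$ and, by \eqref{eq:karcher},
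\begin{equation}\label{eq:Delta}
\E\Delta=D.
\end{equation}
We assume that $D\ne0$, since otherwise $Z=I$ and $V=0$.

Let $s_1(A)\ge s_2(A)\ge\cdots$ be the singular values of a matrix $A$, followed by
zeros. Let $|A|^2:=A^*A$ and $\|A\|_{(k)}:=s_1(A)+\dots+s_k(A)$, and put
\[
\sigma_k:=\|D\|_{(k)},\qquad \tau_k:=\E\|\Delta\|_{(k)}.
\]
By \eqref{eq:Delta}, each value of $\Delta$ multiplied by its probability is at most
$D$. Also, $\|\Delta\|_{(k)}\le\tr\Delta$. Therefore,
\begin{equation}\label{eq:tau}
\tau_k\le\tr D,\qquad\tau_1\le m\|D\|.
\end{equation}

For a real function $g$ on $(0,\infty)$ let
\[
H_g:=Bg(Z)B,\qquad T_g:=Y^{-1}H_g,
\]
and let $K_g$ be the unique solution of $YK_g+K_gB=H_g$. Refer the rows to an
orthonormal eigenbasis of $Y$ and the columns to one of $B$. Then $K_g$ is obtained
by multiplying the entries of $H_g$ by $1/(y+b)$, or those of $T_g$ by $y/(y+b)$,
where $y$ and $b$ are the corresponding eigenvalues. Since $BX^{-1}B=Z^{-1}$,
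\begin{equation}\label{eq:T}
|T_g|^2=B\,g(Z)^2Z^{-1}B.
\end{equation}
For $g(z)=z-1$ one has $H_g=Y^2-B^2$, so that $K_g$ equals $K:=Y-B$. Also,
\begin{equation}\label{eq:VK}
V=\E K^2-(\E K)^2\le\E K^2.
\end{equation}

We separate the small and the large eigenvalues of $Z$ by writing
\begin{equation}\label{eq:split}
K=-K_{g_0}+K_{g_1}+K_{g_2},
\end{equation}
where $g_0(z):=\ind{z\le1/4}$, $g_2(z):=z\,\ind{z>4}$, and $g_1(z)$ equals $z$,
$z-1$, $-1$ on $(0,1/4]$, $(1/4,4]$, $(4,\infty)$, respectively. The formula
$\varphi(z)=\int_1^z(t-1)\dd t/t$ gives
\begin{equation}\label{eq:phi}
(z-1)^2\le2(1\vee z)\varphi(z).
\end{equation}
Moreover, $\varphi(z)\ge1/2$ for $z\le1/4$, and $\varphi(z)\ge z/3$ for $z\ge4$. Hence
\begin{equation}\label{eq:g}
g_0\le2\varphi,\qquad g_1(z)^2\le8(1\wedge z)\varphi(z),\qquad
g_2(z)^2/z=g_2(z)\le3\varphi(z).
\end{equation}

In the lemmas, $\Pi$ is a nonrandom orthoprojector of rank $k\ge1$, $v$ is a
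nonrandom unit vector, and $a$ is a positive number.

\begin{lemma}\label{lem:small}
If $r\ge1$, $\sigma_k\le\mu$, and $\tau_k\le r\mu$, then
$\E\|K_{g_0}\Pi\|_2^2\lesssim\omega(r)\mu$.
\end{lemma}

\begin{lemma}\label{lem:macaev}
If $g(z)^2\le az\varphi(z)$ for all $z>0$, then
$\E\|K_g\Pi\|_2^2\lesssim a\,\sigma_k^{3/4}(\tr D)^{1/4}$.
\end{lemma}

\begin{lemma}\label{lem:middle}
If $g(z)^2\le a(1\wedge z)\varphi(z)$ for all eigenvalues $z$ of all values of $Z$,
then $\E\|K_gv\|^2\lesssim a\,(\ln\ln3m)^2\|D\|$.
\end{lemma}

\begin{lemma}\label{lem:large}
One has $\E\|K_{g_2}v\|^2\lesssim n^{1/4}\|D\|$.
\end{lemma}

\begin{proof}[Proof of Lemma~\ref{lem:small}]
Let $Q:=H_{g_0}$. Let $c$ run over the integer powers of $2$, and let $P_c$ be the
spectral projector of $B$ for the interval $(c/2,c]$. For $b$ in this interval and
$y>0$,
\[
\frac1{y+b}=\sum_{\nu=0}^\infty2^{-\nu}\Big(\frac c{y+c}\Big)^\nu\frac1{y+c}
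\Big(2-\frac{2b}c\Big)^\nu.
\]
Therefore $K_{g_0}\Pi=\sum_\nu2^{-\nu}S_\nu$, where
\begin{gather*}
S_\nu:=\sum_cc^\nu(Y+cI)^{-\nu}A_c,\\
A_c:=(Y+cI)^{-1}QR_c\Pi,\qquad R_c:=P_c(2I-2B/c)^\nu.
\end{gather*}
By the Minkowski inequality, it suffices to fix $\nu$ and to show that
$\E\|S_\nu\|_2^2\lesssim\omega(r)\mu$. The matrices $c^\nu(Y+cI)^{-\nu}$ are
contractions, and each $A_c$ has rank at most $k$. So von Neumann's trace inequality
gives
\begin{equation}\label{eq:vN}
\|S_\nu\|_2^2\le\sum_{i=1}^k\Big(\sum_cs_i(A_c)\Big)^2
\le3\sum_{j=1}^k\Big(\sum_cs_{3j-2}(A_c)\Big)^2.
\end{equation}

Since $0\le R_c\le P_c$, the nonrandom matrix $\rho:=\sum_cR_c\Pi R_c$ satisfies
$0\le\rho\le I$ and $\tr\rho\le k$. Put
$\alpha_j:=s_j(\Delta^{1/2}\rho^{1/2})$ and $\delta_j:=s_j(\Delta^{1/2})$. Then
\begin{equation}\label{eq:moments}
\E\sum_{j=1}^k\alpha_j^2\le\tr(D\rho)\le\sigma_k\le\mu,\qquad
\E\sum_{j=1}^k\delta_j^2=\tau_k\le r\mu.
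\end{equation}
Because $R_c\Pi R_c\le\rho$, for any matrix $A$ and any $t>0$,
\begin{equation}\label{eq:dom}
|A|^2\le t^2\Delta\quad\text{implies}\quad
s_j(AR_c\Pi)\le t\,s_j(\Delta^{1/2}R_c\Pi)\le t\alpha_j.
\end{equation}

We bound the singular values of $A_c$ in three ways. First, $Q=B^2-YT_{1-g_0}$, and
$|T_{1-g_0}|^2\le4B^2$ by \eqref{eq:T}. Hence
\begin{equation}\label{eq:A1}
\|A_c\|\le c^{-1}\|B^2P_c\|+2\|BP_c\|\le3c.
\end{equation}
Second, $0\le Q\le2\Delta$ by \eqref{eq:g}. So, by \eqref{eq:dom},
\begin{equation}\label{eq:A2}
s_{2j-1}(A_c)\le c^{-1}s_j(Q^{1/2})\,s_j(Q^{1/2}R_c\Pi)\le2\alpha_j\delta_j/c.
\end{equation}
Third, let $\vp:=r^{-1/4}/4$ and $\ell:=\ln(1/\vp)$, so that $\ell\ge\frac14\ln(er)$.
Write $Q=H_f+YT_{g_0-f}$, where $f(z):=\ind{z\le\vp}$. For $z\le\vp$ one has
$\varphi(z)\ge\ell-1\ge\ell/4$, whence $0\le H_f\le4\Delta/\ell$. Also,
$|T_{g_0-f}|^2\le2\Delta/\vp$ by \eqref{eq:T} and \eqref{eq:g}. Treating the first
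summand as in \eqref{eq:A2} and the second by \eqref{eq:dom}, we get
\begin{equation}\label{eq:A3}
s_{3j-2}(A_c)\le c^{-1}s_{2j-1}(H_fR_c\Pi)+s_j(T_{g_0-f}R_c\Pi)
\le\frac{4\alpha_j\delta_j}{\ell c}+\sqrt{\frac2\vp}\,\alpha_j.
\end{equation}

For nonnegative numbers one has $u\wedge(x+y)\le(u\wedge x)+\sqrt{uy}$. So
\eqref{eq:A1}--\eqref{eq:A3} yield
\[
s_{3j-2}(A_c)\lesssim\Big(c\wedge\frac{\alpha_j\delta_j}{\ell c}\Big)
+\vp^{-1/4}\alpha_j^{1/2}\Big(c\wedge\frac{\alpha_j\delta_j}c\Big)^{1/2}.
\]
Summation of two geometric series shows that
$\sum_c(c\wedge\frac xc)^\gamma\lesssim x^{\gamma/2}$ for $x\ge0$ and
$\gamma\in\{\frac12,1\}$. Consequently,
\[
\Big(\sum_cs_{3j-2}(A_c)\Big)^2\lesssim
\frac{\alpha_j\delta_j}\ell+\vp^{-1/2}\alpha_j^{3/2}\delta_j^{1/2}.
\]
Now \eqref{eq:vN}, \eqref{eq:moments}, and the H\"older inequality give
\[
\E\|S_\nu\|_2^2\lesssim\Big(\frac{\sqrt r}\ell+\vp^{-1/2}r^{1/4}\Big)\mu
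\le\big(4\omega(r)+2r^{3/8}\big)\mu\lesssim\omega(r)\mu.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:macaev}]
Let $p_1,p_2,\dots$ be the probabilities of the values of $X$. Stack the
corresponding values of $T_g$, multiplied by $\sqrt{p_1},\sqrt{p_2},\dots$, into one
matrix $\hat T$ with $d$ columns, and form $\hat K$ from $K_g$ in the same way. Then
$\|\hat K\Pi\|_2^2=\E\|K_g\Pi\|_2^2$ and, by \eqref{eq:T}, $|\hat T|^2\le aD$. Refer
the rows to an orthonormal eigenbasis of the direct sum of the values of $Y$, with
eigenvalues $y_i$, and the columns to one of $B$, with eigenvalues $b_j$. Then
$\hat K=\M\hat T$, where the map $\M$ multiplies the $(i,j)$ entry by
\[
\frac{y_i}{y_i+b_j}=\int_0^\infty\ind{b_j\le sy_i}\frac{\dd s}{(1+s)^2}.
\]
Clearly, $\|\M A\|_2\le\|A\|_2$. For each $s$, multiplication of the entries by
$\ind{b_j\le sy_i}$ becomes the triangular truncation of a square matrix once the
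rows and columns are reordered and zero rows and columns are inserted. Macaev's
theorem \cite[Chapter~III]{GK} states that, for $1<p<\infty$, triangular truncation
is bounded with respect to $\|\cdot\|_p$ by a constant depending only on $p$. Hence
$\|\M A\|_8\lesssim\|A\|_8$.

Split the singular value decomposition of $\hat T$ as $T'+T''$, where $T'$ carries
the $k$ largest singular values. Then $\|T'\|_2^2\le a\sigma_k$,
$\|T''\|^2\le a\sigma_k/k$, and $\|T''\|_2^2\le a\tr D$. So
$\|T''\|_8^2\le a(\sigma_k/k)^{3/4}(\tr D)^{1/4}$. Since $\|\Pi\|_{8/3}^2=k^{3/4}$,
the H\"older inequality gives
\[
\|\hat K\Pi\|_2^2\le2\|\M T'\|_2^2+2k^{3/4}\|\M T''\|_8^2
\lesssim a\sigma_k+a\sigma_k^{3/4}(\tr D)^{1/4}.
\]
As $\sigma_k\le\tr D$, the lemma follows.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:middle}]
By the assumption on $g$, both $|T_g|^2$ and $|B^{-1}H_g|^2=Bg(Z)^2B$ are at most
$a\Delta$. Let $S$ solve $YS+mSB=H_g$. For positive definite $A,A'$ and any $M$, one
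has $2\|\sqrt A\,M\sqrt{A'}\|\le\|AM+MA'\|$; see \cite{BD}. Apply this with
$(A,A',M)$ equal to $(Y,mB,Y^{-1/2}SB^{-1/2})$ and then to $(Y^{-1},B^{-1},H_g)$:
\[
2\sqrt m\,\|S\|\le\|Y^{-1/2}H_gB^{-1/2}\|\le\tfrac12\|T_g+H_gB^{-1}\|
\le\sqrt{a\|\Delta\|}.
\]
In view of \eqref{eq:tau}, $\E\|Sv\|^2\le a\|D\|/4$.

Next, the formula
$\int_0^\infty\frac{\sin u\xi}{\sinh\pi\xi}\dd\xi=\frac12\tanh\frac u2$ gives
\[
\frac y{y+b}-\frac y{y+mb}=\int_{-\infty}^\infty\theta(\xi)\,y^{i\xi}b^{-i\xi}\dd\xi,
\qquad\theta(\xi):=\frac{1-m^{-i\xi}}{2i\sinh\pi\xi}.
\]
Thus $K_g-S=\int_{-\infty}^\infty\theta(\xi)Y^{i\xi}T_gB^{-i\xi}\dd\xi$. Here
$Y^{i\xi}$ is unitary and $B^{-i\xi}v$ is a nonrandom unit vector, so
$\E\|Y^{i\xi}T_gB^{-i\xi}v\|^2\le a\|D\|$. Moreover,
\[
\int_{-\infty}^\infty|\theta(\xi)|\dd\xi
\le\int_0^\infty\frac{2\wedge(\xi\ln m)}{\sinh\pi\xi}\dd\xi\lesssim\ln\ln3m.
\]
The Minkowski inequality completes the proof.
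\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:large}]
Write $H:=H_{g_2}$ and $T:=T_{g_2}$. By \eqref{eq:T} and \eqref{eq:g},
$|T|^2=H\le3\Delta$. Also, $Y-T=T_g$ for $g(z)=z\,\ind{z\le4}$, so that
$|Y-T|^2\le4B^2$. Let $\psi(x):=xe^{-x}$ and
\[
f(t):=\Delta^{1/2}\psi(tB)v,\qquad\alpha:=\sup_{t>0}\|f(t)\|,\qquad
\delta:=(\|\Delta\|+\|D\|)^{1/2}.
\]
Then $\alpha\le\delta$ and, by \eqref{eq:tau}, $\E\delta^2\le2n\|D\|$. Integration of
the derivative of $\|f\|^2$ shows that
$\alpha^2\le\int_0^\infty(\|f(t)\|^2+\|tf'(t)\|^2)\dd t/t$. Hence, by
\eqref{eq:Delta} and the spectral theorem for $B$,
\[
\E\alpha^2\le\|D\|\int_0^\infty\big(\psi(x)^2+x^2\psi'(x)^2\big)\frac{\dd x}x
=\tfrac38\|D\|.
\]

The identity
\[
\frac y{y+b}=e^{-b/\delta}+\int_0^{1/\delta}(1-e^{-ty})\psi(tb)\frac{\dd t}t
-\int_{1/\delta}^\infty e^{-ty}\psi(tb)\frac{\dd t}t
\]
implies that
\[
K_{g_2}v-Te^{-B/\delta}v=\int_0^{1/\delta}(I-e^{-tY})T\psi(tB)v\frac{\dd t}t
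-\int_{1/\delta}^\infty e^{-tY}T\psi(tB)v\frac{\dd t}t.
\]
In the first integral,
$\|(I-e^{-tY})T\psi(tB)v\|\le t\|H\psi(tB)v\|\le3t\delta\alpha$. In the second,
$\|e^{-tY}T\psi(tB)v\|$ is at most $\sqrt3\,\alpha$, and also at most
$\|Ye^{-tY}\|+2\|B\psi(tB)\|\lesssim1/t$. So it is $\lesssim\alpha^{3/4}t^{-1/4}$.
Each integral therefore has norm $\lesssim\alpha^{3/4}\delta^{1/4}$, and the H\"older
inequality gives
\begin{equation}\label{eq:rest}
\E\|K_{g_2}v-Te^{-B/\delta}v\|^2\lesssim\E\alpha^{3/2}\delta^{1/2}
\lesssim n^{1/4}\|D\|.
\end{equation}

Now write $e^{-B/\delta}=\int_0^\infty P(s)e^{-s}\dd s$, where $P(s)$ is the spectral
projector of $B$ for $(0,s\delta]$. For fixed $s$, the values of the random projector
$P(s)$ belong to a nonrandom chain of orthoprojectors $0=P_0\le P_1\le\dots\le P_n$.
Let $L:=1+\log_2n$. By the binary expansion of $i$, each $P_i$ is the sum of at most
$L$ distinct members of the family $P_{j,q}:=P_{j2^q}-P_{(j-1)2^q}$, where $j\ge1$,
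$q\ge0$, and $j2^q\le n$. There are at most $L$ values of $q$, and for each of them
the $P_{j,q}$ are mutually orthogonal. So
\[
\E\|\Delta^{1/2}P(s)v\|^2\le L\sum_{j,q}\E\|\Delta^{1/2}P_{j,q}v\|^2\le L^2\|D\|.
\]
Hence $\E\|Te^{-B/\delta}v\|^2\le3L^2\|D\|\lesssim n^{1/4}\|D\|$. Together with
\eqref{eq:rest}, this proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th}]\

\emph{Upper bounds on $C$.}
Take any $r\ge1$ and $k\le d$, and let $\mu:=\sigma_k+(\tr D)/r$. By \eqref{eq:tau},
$\tau_k\le\tr D\le r\mu$. By \eqref{eq:VK},
$\|V\|_{(k)}\le\max_\Pi\E\|K\Pi\|_2^2$, with the maximum over orthoprojectors of rank
$k$. In \eqref{eq:split}, apply Lemma~\ref{lem:small} to the first term. In view of
\eqref{eq:g}, Lemma~\ref{lem:macaev} applies to the other two. Since
$r^{1/4}\lesssim\omega(r)$, we obtain
\[
\|V\|_{(k)}\lesssim\omega(r)\mu=\omega(r)\Big\|D+\frac{\tr D}r\,uu^*\Big\|_{(k)},
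\]
where $u$ is a unit eigenvector of $D$ for its largest eigenvalue. By the Ky Fan
dominance theorem,
\[
\nn V\lesssim\omega(r)\big(\nn D+(\tr D)/r\big).
\]
This proves Remark~\ref{rem:rank}. By \eqref{eq:kappa}, the choice $r=\kappa$ gives
the upper bound in part~(II).

For the operator norm $\kappa=d$, so the upper bound in part~(I) follows if $d\le n$.
If $n<d$, take $k=1$ and $\Pi=vv^*$. Apply to the three terms in \eqref{eq:split},
respectively, Lemma~\ref{lem:small} with $r=n$ and $\mu=\|D\|$,
Lemma~\ref{lem:middle} with $a=8$, and Lemma~\ref{lem:large}. This gives
\[
\|V\|\lesssim\big(\omega(n)+(\ln\ln3n)^2+n^{1/4}\big)\|D\|\lesssim\omega(n)\|D\|.
\]

In the setting of part~(III), \eqref{eq:HGA} yields $x/h\le G_X\le hx$ for each value
$x$ of $X$. So the eigenvalues of $Z$ lie in $[1/h,h]$. By \eqref{eq:phi},
Lemma~\ref{lem:middle} applies to $g(z)=z-1$ with $a=2h$, and \eqref{eq:VK} gives the
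upper bound.

\smallskip
\emph{Lower bounds on $C$ in parts {\upshape(I)} and {\upshape(II)}.}
Let $X$ equal $(1+\eta)I$ with probability $1/n$ and $I$ otherwise. As
$\eta\downarrow0$, the ratio of the norms of $V_X$ and $D_X$ tends to $1/2$. So
$C\ge1/2$ in all three parts. We may therefore assume that $m\ge4$ in part~(I),
$d\ge2$ in part~(II), and $m\ge64$ in part~(III).

In part~(I), let $\nn\cdot$ be the operator norm, $N:=\lfloor m/4\rfloor$, and
$r:=N$; then $\omega(r)\gtrsim\omega(m)$. In part~(II), let $N:=d-1$, $r:=\kappa$,
and $n:=4d$. In both cases,
\[
N+1\le d,\qquad4N\le n,\qquad1\le r\le N+1,\qquad\nn I/N\le2/r.
\]
It suffices to construct $X\in\X_{d,n}$ with $V_X\ne0$ and
$\nn{V_X}\gtrsim\omega(r)\nn{D_X}$.

Let $e_0,\dots,e_{d-1}$ be the standard basis, $\vp:=1/(2\sqrt r\,)$,
$\ell:=\ln(1/\vp)$, and $q:=2N/n$. Let $B:=\diag(1,\vp^{-1/2},\dots,\vp^{-1/2})$. For
$i=1,\dots,N$ put
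\[
u_{i\pm}:=\frac{\sqrt\vp\,e_0\mp e_i}{\sqrt{1+\vp}},\qquad
z_{i\pm}:=I-(1-\vp)u_{i\pm}u_{i\pm}^*.
\]
Then $\ln z_{i\pm}=-\ell\,u_{i\pm}u_{i\pm}^*$, and so
\[
A:=-\frac1{2N}\sum_{i,\pm}\ln z_{i\pm}
=\frac\ell{1+\vp}\Big(\vp\,e_0e_0^*+\frac1N\sum_{i=1}^Ne_ie_i^*\Big).
\]
Let $Z$ take each value $z_{i\pm}$ with probability $1/n$, the value $e^A$ with
probability $q$, and the value $I$ with probability $1-2q$. Let $X:=BZB$. Since
$\E\ln Z=0$, we have $G_X=B^2$.

Because $\vp\ell<1$ and $\ell\le\ln2+N/2\le1.2N$, we have $0\le A\le1.2I$, whence
$e^A-I\le2A$. Also, $z_{i\pm}\le I$. Therefore
\[
0\le D_X=B(\E Z-I)B\le2qBAB\le2q\ell\Big(\vp\,e_0e_0^*+\frac I{\vp N}\Big).
\]
As $\ell\le\ln(er)$, it follows that
\begin{equation}\label{eq:Dsmall}
\nn{D_X}\le2q\ell\Big(\vp+\frac2{\vp r}\Big)=\frac{9q\ell}{\sqrt r}
\le\frac{9q}{\omega(r)}.
\end{equation}

On the other hand, $Bz_{i\pm}B$ is diagonal except for its block in the plane of
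$e_0$ and $e_i$, which is
\[
M_\pm:=\frac1{1+\vp}\begin{pmatrix}1+\vp^2&\pm(1-\vp)\\ \pm(1-\vp)&2\end{pmatrix}.
\]
The off-diagonal entry of $M_\pm$ is that of $\sqrt{M_\pm}$ multiplied by
$\tr\sqrt{M_\pm}$, and $(\tr\sqrt{M_\pm}\,)^2\le2\tr M_\pm$. So the off-diagonal
entry of $\sqrt{M_\pm}$ is $\pm y$, where, since $\vp\le1/2$,
\[
y^2\ge\frac{(1-\vp)^2}{2(1+\vp)(3+\vp^2)}\ge\frac1{39}.
\]
Thus, for $i=1,\dots,N$, the entry $(\sqrt X\,)_{i0}$ takes each of the values
$\pm y$ with probability $1/n$ and is $0$ otherwise. Hence
\[
\nn{V_X}\ge e_0^*V_Xe_0\ge\sum_{i=1}^N\Var(\sqrt X\,)_{i0}=qy^2\ge q/39.
\]
With \eqref{eq:Dsmall}, this gives $C\ge\omega(r)/351$.

\smallskip
\emph{Lower bound on $C$ in part {\upshape(III)}.}
Let $w:=\lfloor\log_8m\rfloor\ge2$ and $N:=4^w$. Then $w(N+1)\le8^w\le d$ and
$2N\le8^w\le n$. Let $\beta:=\diag(2,4,\dots,2^w)$. Let $J$ and $W$ be the $w\times w$
matrices with zero diagonals and
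\[
J_{ij}:=\frac1{i-j},\qquad W_{ij}:=\frac{2^i}{2^i+2^j}\,J_{ij}\qquad(i\ne j),
\]
so that $\beta W+W\beta=\beta J$. By Hilbert's inequality, $\|J\|\le\pi$, whereas
\begin{equation}\label{eq:W}
\|W\|\ge\frac1w\sum_{i,j}W_{ij}
=\frac1w\sum_{i>j}\frac{2^i-2^j}{2^i+2^j}\,\frac1{i-j}
\ge\frac13\sum_{j=2}^w\frac1j\gtrsim\ln\ln3m.
\end{equation}

Let $B$ be the direct sum of $N+1$ copies of $\beta$, numbered $0,\dots,N$, and the
identity matrix of order $d-w(N+1)$. For $\nu=1,\dots,N$, let $H_\nu$ be the real
symmetric matrix whose only nonzero blocks are $\beta J$ in position $(\nu,0)$ and
its transpose in position $(0,\nu)$. Define $K_\nu$ in the same way, with $W$ in
place of $\beta J$. Then $BK_\nu+K_\nu B=H_\nu$.

Let $X$ take each of the $2N$ values $B\exp(\pm\eta B^{-1}H_\nu B^{-1})B$ with
probability $1/n$, and the value $B^2$ otherwise. Then $G_X=B^2$. For small $\eta>0$,
the condition in part~(III) holds, and the square roots of the $2N$ values are
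$B\pm\eta K_\nu+O(\eta^2)$. So, as $\eta\downarrow0$,
\[
\frac n{\eta^2}D_X\to\sum_\nu H_\nu B^{-2}H_\nu,\qquad
\frac n{\eta^2}V_X\to2\sum_\nu K_\nu^2.
\]
The first limit is block diagonal. Its nonzero blocks are $NJ^*J$ and $N$ copies of
$\beta J\beta^{-2}J^*\beta$, and the latter matrix has norm at most $4^{w-1}\pi^2$.
So the first limit has norm at most $N\pi^2$. The block $(0,0)$ of the second limit
is $2NW^*W$. Hence $C\ge2\|W\|^2/\pi^2$, and \eqref{eq:W} completes the proof.
\end{proof}

\end{document}
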